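\documentclass[journal,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Exact Correlated Equilibria under Shared Hard Constraints in Polynomial Time, from Expected Utilities and One Feasible Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of constrained correlated equilibria under shared hard constraints, that is, when the realized action profile must lie in a set common to all players. We consider games with listed actions in which expected utilities under independent mixed strategies can be computed in polynomial time, such as graphical, polymatrix and congestion games. The feasible set is arbitrary, it is accessed by membership queries, and one of its elements is given. First, we show that under these assumptions an exact constrained correlated equilibrium can be computed in deterministic polynomial time, for any number of players. Second, the computed equilibrium is enforced by a polynomial fine that is never paid. For $n$ players with at most $k$ actions each and utilities in $[0,1]$, it is an exact correlated equilibrium of the game in which every player receives $-5n^2k^7$ at infeasible profiles. Third, we show that deciding existence is NP-hard if no feasible profile is given, if the constraints are not shared, or if the players must randomize independently.
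\end{abstract}

\section{Introduction}\label{sec:intro}

Correlated equilibrium \cite{aumann74,aumann87} stands out among solution concepts for being computable, even when there are too many players for the table of utilities to be written down. If the actions are listed and expected utilities under independent mixed strategies can be evaluated efficiently, an exact correlated equilibrium can be found in polynomial time \cite{pr08,jlb15}. The algorithms behind this result need every action profile to be allowed. This fails in many systems: two vehicles may not enter the same intersection, a line may not be loaded beyond its capacity, and interfering stations may not transmit together. Games with such coupled constraints go back to Debreu \cite{debreu} and Rosen \cite{rosen}. When the actions are finite, they may have no equilibrium in pure or independent mixed strategies.

Boufous, El-Azouzi, Touati, Altman and Bouhtou \cite{boufous} introduced constrained correlated equilibria to bring correlation into these games. Play must satisfy the constraints, and a deviation counts only if it satisfies them too. Their work concerns characterization and existence. On computation, the general picture so far is negative: the problem is PPAD-complete when each player has her own constraints on expected costs \cite{bccf}. This leaves open the classical case, in which one set of feasible profiles is shared by all players and must be respected at every realization. We speak of \emph{shared hard constraints}. This case does not look easier. The feasible set can encode any Boolean formula, its probability under independent strategies is \#P-hard to compute, and replacing it by a penalty can create equilibria in which the constraint is always violated.

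We show that this case is nevertheless tractable. Assume listed actions, efficiently computable expected utilities, a membership test for the feasible set, and one feasible profile. Then an exact constrained correlated equilibrium can be computed in deterministic polynomial time (Theorem~\ref{thm:main}). No convexity, locality or other structure is required of the feasible set, and the algorithm never counts or samples its elements. Thus the theorem of \cite{pr08,jlb15} holds under arbitrary shared hard constraints once a feasible profile is known.

The equilibrium we compute has a stronger property than the definition asks for. By definition, a deviation is discarded as soon as it has any chance of violating the constraint, however small. In our equilibrium, with utilities in $[0,1]$, a deviation that violates the constraint with probability $\varepsilon$ gains at most $(5n^2k^7+1)\varepsilon$, where $n$ is the number of players and $k$ the largest number of actions. We also show that the feasible starting profile, the sharing of the constraints and the use of correlation are each needed, unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:limits}). Constraints on expected values are outside the scope of our algorithm.

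The main step is a new separation procedure for the dual linear program. A dual vector defines a Markov chain on the actions of each player. Earlier algorithms select a profile from the product of the stationary distributions, and this profile may be infeasible. We remove the states of these chains one at a time, from the fastest to the slowest, and merge each into a remaining state. A solution is immediate for the fully merged game, and we show that it can be carried back through every merge by examining polynomially many neighbouring profiles.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} sets up the model. Section~\ref{sec:fines} introduces equilibria enforced by a fine and reduces their computation to the separation problem, which Section~\ref{sec:separation} solves. Section~\ref{sec:applications} gives applications and limits, and Section~\ref{sec:conclusion} concludes.

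\section{Related Work}\label{sec:related}

Hart and Schmeidler \cite{hs89} and Nau and McCardle \cite{nm90} proved the existence of correlated equilibria by linear duality, using the stationary distributions of Markov chains built from the dual variables. Papadimitriou and Roughgarden \cite{pr08} turned this proof into the ``ellipsoid against hope'' algorithm. Jiang and Leyton-Brown \cite{jlb15} made its output exact by extracting pure profiles with the method of conditional expectations. Their theorem is the case of Theorem~\ref{thm:main} in which every profile is feasible, and our outer algorithm is theirs. The method has been extended to linear deviations in polyhedral and convex games \cite{fp24,dffps}, where the set of profiles is still a product. Access to expected utilities cannot simply be replaced by access to pure profiles, since deterministic algorithms then need exponentially many queries even for approximate equilibria \cite{hn18}.

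Generalized Nash equilibria are surveyed in \cite{fk07}. Sachs et al.\ \cite{sachs} reach such an equilibrium through feasible iterates in a special class of convex games. Correlated play under constraints is defined in \cite{boufous} for shared constraints and in \cite{bcmtg} for player-specific constraints on expected costs. The latter work proves hardness of optimization and gives algorithms for special cases, and \cite{bccf} proves that finding any equilibrium in that model is PPAD-complete. Im, Topcu and Fridovich-Keil \cite{im} study chance-constrained correlated equilibria supported on the feasible assignments of a resource allocation game. We know of no earlier polynomial-time algorithm for an arbitrary feasible set and a growing number of players.

Our separation procedure borrows from three sources. Merging actions according to a dual vector is the idea of Myerson's dual reduction \cite{myerson}. Removing the states of a chain and organizing them by time scale is classical \cite{gth,fw}. The hierarchy of strong components of a weighted digraph appears in \cite{tarjan}. The rule by which we merge, and the argument that carries feasibility back through the merges, are what we add.

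\section{Games with hard constraints}\label{sec:background}

Let $G=(\N,(\A_i)_{i\in\N},(u_i)_{i\in\N})$ be a finite game with $\N=\{1,\dots,n\}$ and $k=\max_i|\A_i|\ge2$. The action sets of different players are regarded as disjoint. The utilities $u_i:\A\to[0,1]$ are defined on the whole of $\A=\prod_i\A_i$ and extended linearly to $\Delta(\A)$.

\subsection{Constrained correlated equilibrium}

For $\bm p\in\Delta(\A)$ and $\beta_i:\A_i\to\A_i$, let $\bm z_{\beta_i,\bm p}$ be the distribution of $(\beta_i(a_i),\bm a_{-i})$ when $\bm a$ is drawn from $\bm p$.

\begin{definition}[Constrained correlated equilibrium \cite{boufous}]\label{def:cce}
Let $\C\subseteq\Delta(\A)$. A distribution $\bm p\in\C$ is a constrained correlated equilibrium if $u_i(\bm z_{\beta_i,\bm p})\le u_i(\bm p)$ for every player $i$ and every $\beta_i$ such that $\bm z_{\beta_i,\bm p}\in\C$.
\end{definition}

By \cite[Theorem~1]{boufous}, these are the distributions induced by generalized Nash equilibria of the extensions of $G$ by correlation devices. In this paper $\C=\Delta(\R)$ for a non-empty set $\R\subseteq\A$ of \emph{feasible} profiles. At a feasible profile $\bm a$, an action $b\in\A_i$ is \emph{blocked} if $(b,\bm a_{-i})\notin\R$.

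\subsection{Computational model}

We make three assumptions.
\begin{itemize}
\item[(A1)] The input lists the actions of each player and describes the utilities. For rational mixed strategies $\xi_i\in\Delta(\A_i)$, each expected utility $u_i(\xi_1\otimes\dots\otimes\xi_n)$ is rational and can be computed in time polynomial in the size of the input and of the $\xi_i$.
\item[(A2)] Membership of a profile in $\R$ can be tested. Each test counts as one step.
\item[(A3)] The input contains a profile $\bm a^0\in\R$.
\end{itemize}
Assumption (A1) is the standard one in \cite{pr08,jlb15}. It concerns the utilities alone and does not involve $\R$.

We use the following form of the ellipsoid method \cite[Theorem~6.4.1]{gls}. Suppose that a polyhedron in $\mathbb{R}^d$ is defined by inequalities of encoding length at most $\ell$ and is given by a separation oracle. Then a deterministic algorithm finds a point of the polyhedron or concludes that it is empty, in oracle time polynomial in $d$ and $\ell$.

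\section{Equilibria enforced by a fine}\label{sec:fines}

For $M\ge0$, define the fined utilities by $u_i^M(\bm a)=u_i(\bm a)$ if $\bm a\in\R$ and $u_i^M(\bm a)=-M$ otherwise.

\begin{definition}[Enforced equilibrium]\label{def:enforced}
A distribution $\bm p$ is an $M$-enforced equilibrium if $\bm p(\R)=1$ and, for every player $i$ and all distinct $a,b\in\A_i$,
\begin{equation}\label{eq:obedience}
\sum_{\bm a_{-i}}\bm p(a,\bm a_{-i})\left[u_i^M(b,\bm a_{-i})-u_i^M(a,\bm a_{-i})\right]\le0 .
\end{equation}
\end{definition}

Thus $\bm p$ is a correlated equilibrium of the fined game in which the fine is never paid. The following proposition relates the two definitions.

\begin{proposition}\label{prop:relation}
Let $\bm p$ be an $M$-enforced equilibrium. For every player $i$ and every $\beta_i:\A_i\to\A_i$,
\begin{equation}\label{eq:robust}
u_i(\bm z_{\beta_i,\bm p})-u_i(\bm p)\le(M+1)\,\bm z_{\beta_i,\bm p}(\A\setminus\R).
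\end{equation}
In particular, $\bm p$ is a constrained correlated equilibrium for $\C=\Delta(\R)$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:relation}}]
Summing \eqref{eq:obedience} over the pairs $(a,\beta_i(a))$ gives $u_i^M(\bm z_{\beta_i,\bm p})\le u_i^M(\bm p)=u_i(\bm p)$. Moreover $u_i\le u_i^M+(M+1)\mathbf 1_{\A\setminus\R}$, which gives \eqref{eq:robust}. If $\bm z_{\beta_i,\bm p}\in\Delta(\R)$, the right-hand side of \eqref{eq:robust} is zero.
\end{proof}

Inequality \eqref{eq:robust} is linear in the deviation, so it also holds for randomized deviations.
\medskip

\noindent\textbf{Example.} Consider rock--paper--scissors with ties forbidden. Here $\A_1$ and $\A_2$ are copies of $\mathbb Z_3$ and $\R=\{a_1\ne a_2\}$. A player receives $1$ if her action equals that of her opponent plus one, and $0$ otherwise. No product distribution is a constrained correlated equilibrium. Indeed, the two supports must be disjoint, so one player uses a single action $b$. Her opponent can safely play $b+1$ and must therefore do so. The first player then gains by switching to $b+2$. The same argument applies after each outcome of a public device. In contrast, the uniform distribution on $\R$ is a $0$-enforced equilibrium: obeying yields $1/2$, and the two possible switches yield $0$ and $1/2$.

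\subsection{Duality and existence}

A \emph{dual vector} $y$ assigns a number $y(a,b)$ to each ordered pair of distinct actions of the same player. The \emph{weighted regret} of a profile is
\begin{equation}\label{eq:regret}
R^M_y(\bm a)=\sum_{i\in\N}\ \sum_{b\in\A_i\setminus\{a_i\}}y(a_i,b)\left[u_i^M(b,\bm a_{-i})-u_i^M(\bm a)\right].
\end{equation}
By Farkas' lemma, a set $\mathcal T\subseteq\R$ supports an $M$-enforced equilibrium if and only if the system
\begin{equation}\label{eq:dual}
y\ge0,\qquad R^M_y(\bm a)\ge1\quad\text{for all }\bm a\in\mathcal T
\end{equation}
has no solution.

Suppose that all entries of $y$ are positive. They are the rates of an irreducible Markov chain on each $\A_i$. Denote by $x(a)>0$ the stationary probability of $a\in\A_i$ and by $f(a,b)=x(a)y(a,b)$ the \emph{flux} from $a$ to $b$. We write $x(\bm a)=\prod_ix(a_i)$ for profiles and extend $x$ additively to sets. Stationarity means that the flux entering each action equals the flux leaving it. Hence, for $K\subseteq\A_i$ and $h:\A_i\to\mathbb{R}$,
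\begin{equation}\label{eq:cut}
\sum_{a\in K}\ \sum_{b\ne a}f(a,b)\,[h(b)-h(a)]=\sum_{a\in K}\ \sum_{b\notin K}\left[f(a,b)h(b)-f(b,a)h(a)\right].
\end{equation}
Taking $h\equiv1$ shows that the flux entering any set equals the flux leaving it.

Existence follows from the argument of \cite{hs89,nm90}, even with $M=0$.\footnote{Theorem~2 of \cite{boufous} asserts existence for every non-empty compact convex $\C$. We do not use it. Its fixed-point map is built from the set of feasible deviations, which need not vary continuously with $\bm p$.}

\begin{proposition}\label{prop:existence}
Every finite game with utilities in $[0,1]$ and $\R\neq\emptyset$ has a $0$-enforced equilibrium.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:existence}}]
Otherwise \eqref{eq:dual} has a solution for $\mathcal T=\R$ and $M=0$. After a small perturbation, $y$ is positive and $R^0_y>0$ on $\R$. Outside $\R$ we have $R^0_y\ge0$, because there every player receives the lowest possible utility. Hence $\sum_{\bm a}x(\bm a)R^0_y(\bm a)>0$. But this sum is zero, by \eqref{eq:cut} applied with $K=\A_i$ and $h=u_i^0(\cdot,\bm a_{-i})$ for each $i$ and $\bm a_{-i}$.
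\end{proof}

This proof gives no algorithm. The probability $x(\R)$ may be exponentially small, and expectations of the fined utilities are \#P-hard to compute, already when $\R$ consists of the independent sets of a graph \cite{pb83}. Nor would an arbitrary correlated equilibrium of the fined game suffice. Every profile that differs from each feasible profile in at least two coordinates is a pure Nash equilibrium of that game.

\subsection{The algorithm}

From now on,
\begin{equation}\label{eq:M}
M=5n^2k^7 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be a finite game with utilities in $[0,1]$ and let $\R\subseteq\A$. Under (A1)--(A3), a deterministic algorithm computes in polynomial time an $M$-enforced equilibrium, with rational probabilities and at most $1+nk(k-1)$ profiles in its support. This distribution is an exact constrained correlated equilibrium for $\C=\Delta(\R)$.
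\end{theorem}

The core of the proof is the following result, established in Section~\ref{sec:separation}.

\begin{theorem}\label{thm:separation}
Under the assumptions of Theorem~\ref{thm:main}, given a rational dual vector $y$ with positive entries, a deterministic algorithm finds a profile $\bm a\in\R$ with $R^M_y(\bm a)\le0$, in time polynomial in the size of the input and of $y$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Run the ellipsoid method on \eqref{eq:dual} with $\mathcal T=\R$. The dimension is at most $nk(k-1)$. By (A1), each inequality has polynomial encoding length.

The separation oracle works as follows. If the query $y$ has a negative entry, it returns the corresponding sign constraint. Otherwise, let $y'$ be obtained by adding $1/(2nk(M+1))$ to every entry of $y$, and apply Theorem~\ref{thm:separation} to $y'$. This gives $\bm a\in\R$ with $R^M_{y'}(\bm a)\le0$. The sum \eqref{eq:regret} has at most $nk$ terms and each bracket has absolute value at most $M+1$. Thus $R^M_y(\bm a)\le1/2$, and the oracle returns the violated inequality $R^M_y(\bm a)\ge1$.

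Every query is rejected, so the method concludes in polynomial time that the system is infeasible. Let $\mathcal T$ be the set of profiles returned during the run. All answers of the oracle are also valid for the system \eqref{eq:dual} restricted to $\mathcal T$, which is therefore infeasible as well. Hence $\mathcal T$ supports an $M$-enforced equilibrium. The inequalities \eqref{eq:obedience} on $\Delta(\mathcal T)$ form an explicit linear program of polynomial size. We compute a vertex, which has at most $1+nk(k-1)$ positive entries. Proposition~\ref{prop:relation} gives the last claim.
\end{proof}

\section{Finding a feasible profile of non-positive regret}\label{sec:separation}

Fix a positive dual vector $y$, with stationary probabilities $x$ and fluxes $f$. Let
\begin{equation}\label{eq:gamma}
\gamma(\bm a)=\sum_{i\in\N}\ \sum_{b\in\A_i\setminus\{a_i\}}y(a_i,b)\left[u_i(b,\bm a_{-i})-u_i(\bm a)\right]
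\end{equation}
be the weighted regret without fines. Unlike $R^M_y$, it can be averaged over product distributions in polynomial time. If $b$ is blocked at $\bm a$, then $u_i^M(b,\bm a_{-i})\le u_i(b,\bm a_{-i})-M$. Therefore, for $\bm a\in\R$,
\begin{equation}\label{eq:compare}
R^M_y(\bm a)\le\gamma(\bm a)-M\sum_{i\in\N}\ \sum_{b\in\A_i\text{ blocked at }\bm a}y(a_i,b).
\end{equation}
We look for a feasible profile at which the right-hand side is non-positive.

\subsection{Clusters and time scales}

Order each $\A_i$ by increasing $x$, breaking ties in a fixed way. The \emph{top} of a subset of $\A_i$ is its last element in this order. For $\theta>0$, a \emph{$\theta$-cluster} is a strongly connected component of the digraph on some $\A_i$ whose arcs are the pairs with $f(a,b)\ge\theta$. Clusters can only split as $\theta$ increases. Each $\A_i$ is a single cluster for small $\theta$, and clusters are singletons for large $\theta$.

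For an action $a\in\A_i$ other than the top of $\A_i$, let $\tau(a)$ be the largest $\theta$ such that $a$ is not the top of its $\theta$-cluster. This number is one of the fluxes. Let $Z(a)$ be the $\tau(a)$-cluster of $a$, and call $\tau(a)/x(a)$ the \emph{speed} of $a$.

List these actions, for all players together, as $v_1,\dots,v_D$ in order of non-increasing speed. Note that $D<nk$. Let $\lambda_s$ be the speed of $v_s$ and let $\lambda_{D+1}=0$. We remove the actions in this order. An action is \emph{live at stage} $s\in\{1,\dots,D+1\}$ if it is not among $v_1,\dots,v_{s-1}$, and a profile is live if all its actions are. At stage $D+1$ each player has exactly one live action.

\begin{lemma}\label{lem:order}
Let $Z$ be a $\theta$-cluster with top $z$, and let $a\in Z\setminus\{z\}$. Then $\tau(a)\ge\theta$ and $Z(a)\subseteq Z$. Moreover, $a$ is removed while $z$ is still live.
\end{lemma}

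\begin{proof}[\textbf{Proof of Lemma \ref{lem:order}}]
The first two claims follow from the definitions. If $z$ is the top of its action set, it is never removed. Otherwise $\tau(z)<\theta\le\tau(a)$ and $x(z)\ge x(a)$, so the speed of $z$ is strictly smaller than that of $a$.
\end{proof}

\subsection{Merging the actions}\label{subsec:merge}

At each stage $s$, every $\A_i$ is partitioned into \emph{blocks} $K_s(c)$, one for each live action $c$. The action $c$ belongs to $K_s(c)$ and is called the \emph{root} of each of its elements. We also maintain a weight $F_s(c,c')>0$ for each ordered pair of distinct live actions of the same player. At stage $1$ the blocks are singletons and $F_1=f$. The construction relies on the following property, which holds for $s=1$.

\begin{itemize}
\item[($P_s$)] For every $\theta>0$ and every $\theta$-cluster, any live action of the cluster can be reached from any other by a path of live actions of the cluster whose arcs satisfy $F_s\ge\theta$.
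\end{itemize}

We now describe \emph{step $s$}, which leads from stage $s$ to stage $s+1$. Write $v=v_s$, $\tau=\tau(v)$ and $Z=Z(v)$, and let $j$ be the player to whom $v$ belongs. A live action $c\in Z$ is \emph{light} if $x(c)<nk^2x(v)$, and \emph{heavy} otherwise. The action $v$ is light. We choose a live action $o\in Z\setminus\{v\}$, the \emph{owner} of $v$, as follows.
\begin{itemize}
\item If there is no heavy action, the step is called \emph{tight}, and $o$ is the top of $Z$. It is live by Lemma~\ref{lem:order}.
\item Otherwise the step is called \emph{rare}. Among the paths from a heavy action to $v$ provided by ($P_s$) with $\theta=\tau$, take a shortest one, and let $o$ be its first action. All the other actions of this path are light.
\end{itemize}
We set $K_{s+1}(o)=K_s(o)\cup K_s(v)$ and keep the other blocks. The weights of the other players do not change. For distinct actions $c,c'$ of player $j$ that are live at stage $s+1$, the weight $F_{s+1}(c,c')$ is the largest of the applicable values below:
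\begin{align}
&F_s(c,c'), \label{eq:rule1}\\
&\min\{F_s(c,v),\tau\}\qquad\text{if }F_s(v,c')\ge\tau, \label{eq:rule2}\\
&\min\{F_s(v,c'),\tau\}\qquad\text{if }c=o. \label{eq:rule3}
\end{align}
Rule \eqref{eq:rule2} extends the arcs entering $v$ along its strong outgoing arcs. Rule \eqref{eq:rule3} hands the arcs leaving $v$ to its owner.

The choice of the owner is what keeps the fine polynomial. In a tight step, we shall see that $v$ and $o$ may be assumed feasible together or infeasible together. In a rare step, the block of $v$ is negligible next to that of $o$.

\begin{lemma}\label{lem:connect}
Property ($P_s$) holds at every stage.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:connect}}]
Assume ($P_s$), and let $Z'$ be a $\theta$-cluster. Weights between surviving actions do not decrease, so there is nothing to prove if $v\notin Z'$. If $v\in Z'$ and $\theta>\tau$, then $v$ is the top of $Z'$. By Lemma~\ref{lem:order}, $Z'$ has no live action at stage $s+1$.

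It remains to treat $v\in Z'$ with $\theta\le\tau$, so that $Z\subseteq Z'$. First consider $Z$ at threshold $\tau$. By \eqref{eq:rule2}, two consecutive arcs $c\to v\to c'$ of weight at least $\tau$, with $c\neq c'$, can be replaced by an arc $c\to c'$ of weight at least $\tau$. Hence the surviving actions of $Z$ remain strongly connected at threshold $\tau$.

Now let $c\to v\to c'$ be two arcs in $Z'$ of weight at least $\theta$. Since $v$ and $o$ are distinct live actions of $Z$, property ($P_s$) gives a live $b\in Z\setminus\{v\}$ with $F_s(v,b)\ge\tau$. By \eqref{eq:rule2}, either $c=b$ or $F_{s+1}(c,b)\ge\theta$. We have just shown that $o$ can be reached from $b$ within $Z$ at threshold $\tau\ge\theta$. By \eqref{eq:rule3}, either $o=c'$ or $F_{s+1}(o,c')\ge\theta$. Thus every passage through $v$ can be replaced by a path of surviving actions of $Z'$.
\end{proof}

For a profile $\bm c$ that is live at stage $s$, feasible or not, define
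\begin{equation}
B_s(\bm c)=\prod_{i\in\N}K_s(c_i),\qquad W_s(\bm c)=\sum_{\bm a\in B_s(\bm c)}x(\bm a)\gamma(\bm a).
\end{equation}
The next lemma shows that, after averaging over blocks, the regret is controlled by the largest remaining speed.

\begin{lemma}\label{lem:bound}
At every stage $s$, each live action $c$ satisfies $x(K_s(c))\le k\,x(c)$, and each live profile $\bm c$ satisfies
\begin{equation}\label{eq:Wbound}
|W_s(\bm c)|\le nk^4\lambda_s\,x(B_s(\bm c)).
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bound}}]
In both kinds of step $x(o)\ge x(v)$. By induction, a root has the largest probability in its block, which gives the first claim.

Next, let $Z$ be any cluster and $z$ its top. When an action of $Z\setminus\{z\}$ is removed, its owner lies in $Z$ by Lemma~\ref{lem:order}. Hence, as long as $z$ is live, the roots of all actions of $Z$ lie in $Z$. When $z$ is about to be removed, it is the only live action of $Z$. From then on, $Z$ is contained in a single block.

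Let $a\in K_s(c)$, let $b\notin K_s(c)$ be an action of the same player, and put $\theta=f(a,b)/k^2$. We claim that $a$ and $b$ lie in the same $\theta$-cluster. Let $Y$ be the set of actions reachable from $b$ along arcs of flux at least $\theta$. If $a\notin Y$, the flux entering $Y$ is at least $k^2\theta$, while the flux leaving $Y$ is less than $k^2\theta$. This is impossible, so $a\in Y$. Since also $f(a,b)\ge\theta$, the claim follows.

Call this cluster $Z$. It meets two blocks, so its top $z$ is live and the roots of $a$ and $b$ are distinct elements of $Z$. Let $c'$ be $c$ if $c\ne z$, and the root of $b$ if $c=z$. Then $c'$ is live, $c'\neq z$ and $x(c')\le x(c)$. By Lemma~\ref{lem:order} and the order of removal,
\[
\theta\le\tau(c')\le\lambda_s\,x(c')\le\lambda_s\,x(c).
\]
Hence $f(a,b)\le k^2\lambda_sx(c)$. There are at most $k^2$ such pairs $(a,b)$, so the flux leaving $K_s(c)$ is at most $k^4\lambda_s\,x(K_s(c))$.

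Finally, apply \eqref{eq:cut} with $K=K_s(c_i)$ and $h=u_i(\cdot,\bm a_{-i})$. Its right-hand side is the difference of two numbers, each between $0$ and the flux leaving $K$. Multiply by $\prod_{l\ne i}x(a_l)$ and sum over $\bm a_{-i}\in\prod_{l\neq i}K_s(c_l)$. This shows that the term of player $i$ in \eqref{eq:gamma} contributes at most $k^4\lambda_s\,x(B_s(\bm c))$ to $|W_s(\bm c)|$. Summing over the players gives \eqref{eq:Wbound}.
\end{proof}

\subsection{Certificates}

Let $\bm c\in\R$ be live at stage $s$. For each player $i$, define
\begin{equation}\label{eq:E}
E^i_s(\bm c)=\Big(\prod_{l\ne i}x(K_s(c_l))\Big)\,\max\big\{F_s(c_i,b)\ :\ b\in\A_i\text{ is live at stage $s$ and blocked at }\bm c\big\},
\end{equation}
where the maximum of the empty set is $0$. Let $E_s(\bm c)=\sum_iE^i_s(\bm c)$. Note that feasibility is tested only at profiles of roots. Set
\begin{equation}\label{eq:Ms}
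\delta=\frac1{nk},\qquad M_{D+1}=n^2k^7,\qquad M_s=(1+\delta)M_{s+1}+nk^5 .
\end{equation}
Since $D<nk$ and $k\ge2$, we have for every $s$
\begin{equation}\label{eq:Mrange}
n^2k^7\le M_s\le(1+\delta)^D\,(n^2k^7+Dnk^5)\le e\,(n^2k^7+n^2k^6)<M .
\end{equation}

\begin{definition}[Certificate]
A certificate at stage $s$ is a profile $\bm c\in\R$, live at stage $s$, such that $W_s(\bm c)\le M_sE_s(\bm c)$.
\end{definition}

Our goal is a certificate at stage $1$. The following lemma says that a strong arc from a light action to a blocked action yields a certificate at once.

\begin{lemma}\label{lem:fast}
Let $s\le D$, with the notation of step $s$. Let $\bm c\in\R$ be live at stage $s$ with $c_j$ light. If some live action $b\in\A_j$ is blocked at $\bm c$ and $F_s(c_j,b)\ge\tau$, then $\bm c$ is a certificate at stage $s$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fast}}]
Let $X=\prod_{l\ne j}x(K_s(c_l))$. Then $E_s(\bm c)\ge\tau X$. Since $c_j$ is light, Lemma~\ref{lem:bound} gives $x(K_s(c_j))\le nk^3x(v)$. Using $\lambda_sx(v)=\tau$, we obtain
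\[
W_s(\bm c)\le nk^4\lambda_s\cdot nk^3x(v)\,X=n^2k^7\,\tau X\le M_sE_s(\bm c). \qedhere
\]
\end{proof}

The next lemma is the central step of the proof.

\begin{lemma}\label{lem:back}
Let $s\le D$ and let $\bm c$ be a certificate at stage $s+1$. Then some profile that differs from $\bm c$ in at most two coordinates is a certificate at stage $s$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:back}}]
Suppose that there is no such profile. We use the notation of step $s$, and ``live'' refers to stage $s$. Let $\bm d_{-j}$ consist of live actions of the players other than $j$ and differ from $\bm c_{-j}$ in at most one coordinate. Put
\[
U(\bm d_{-j})=\{b\in\A_j\text{ live}\ :\ (b,\bm d_{-j})\in\R\}.
\]
None of the profiles $(b,\bm d_{-j})$ is a certificate at stage $s$. By Lemma~\ref{lem:fast},
\begin{equation}\label{eq:closed}
b\in U(\bm d_{-j}),\quad b\text{ light},\quad F_s(b,b')\ge\tau\quad\Longrightarrow\quad b'\in U(\bm d_{-j}).
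\end{equation}
This has two consequences.
\begin{itemize}
\item[(a)] In a tight step, $o\in U(\bm d_{-j})$ if and only if $v\in U(\bm d_{-j})$. Indeed, ($P_s$) joins $o$ and $v$ in both directions by paths of light actions, along which \eqref{eq:closed} applies.
\item[(b)] In a rare step, if $o\in U(\bm d_{-j})$ and $v\notin U(\bm d_{-j})$, then $F_s(o,b)\ge\tau$ for some live $b\notin U(\bm d_{-j})$. Indeed, let $b$ be the second action on the chosen path from $o$ to $v$. If $b$ were in $U(\bm d_{-j})$, then \eqref{eq:closed} would put the rest of the path, including $v$, in this set.
\end{itemize}
Write $U=U(\bm c_{-j})$ and $X=\prod_{l\ne j}x(K_s(c_l))$. Either $E^j_{s+1}(\bm c)=0$, in which case the upper bounds on it below are trivial, or
\[
E^j_{s+1}(\bm c)=X\,F_{s+1}(c_j,b^*)\qquad\text{for some live }b^*\notin U,\ b^*\ne v .
\]

\noindent\textbf{Case 1.} $c_j\ne o$. The blocks of $\bm c$ are the same at both stages. Hence $W_s(\bm c)=W_{s+1}(\bm c)$, and $E^i_s(\bm c)=E^i_{s+1}(\bm c)$ for $i\ne j$. If $F_{s+1}(c_j,b^*)$ is given by \eqref{eq:rule1}, then $E^j_s(\bm c)\ge E^j_{s+1}(\bm c)$. If it is given by \eqref{eq:rule2}, then $F_s(v,b^*)\ge\tau$, so $v\notin U$ by \eqref{eq:closed}. Thus $v$ is blocked at $\bm c$, and again $E^j_s(\bm c)\ge XF_s(c_j,v)\ge E^j_{s+1}(\bm c)$. Since $M_s\ge M_{s+1}$, the profile $\bm c$ is a certificate at stage $s$, a contradiction.
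\medskip

In the two remaining cases $c_j=o$. Let $\bm c'=(v,\bm c_{-j})$ and $\kappa=x(K_s(v))/x(K_s(o))$. Then
\begin{equation}\label{eq:split}
W_{s+1}(\bm c)=W_s(\bm c)+W_s(\bm c'),\qquad E^i_{s+1}(\bm c)=(1+\kappa)\,E^i_s(\bm c)\qu\text{for }i\ne j .
\end{equation}
In a rare step, $o$ is heavy, so $\kappa\le k\,x(v)/(nk^2x(v))=\delta$.
\medskip

\noindent\textbf{Case 2.} $c_j=o$ and $\bm c'\in\R$. As $v\in U$ and $b^*\notin U$, property \eqref{eq:closed} shows that rule \eqref{eq:rule2} does not apply to the pair $(o,b^*)$. If its weight is given by \eqref{eq:rule1}, then $E^j_{s+1}(\bm c)\le E^j_s(\bm c)$. If it is given by \eqref{eq:rule3}, then $E^j_{s+1}(\bm c)\le E^j_s(\bm c')$.

Let $i\ne j$. In a rare step, \eqref{eq:split} gives $E^i_{s+1}(\bm c)\le(1+\delta)E^i_s(\bm c)$. In a tight step, apply (a) to each $\bm d_{-j}$ obtained from $\bm c_{-j}$ by changing the action of player $i$. It shows that the same live actions of player $i$ are blocked at $\bm c$ and at $\bm c'$. Hence $E^i_s(\bm c')=\kappa E^i_s(\bm c)$, and $E^i_{s+1}(\bm c)=E^i_s(\bm c)+E^i_s(\bm c')$.

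In both kinds of step, we obtain $E_{s+1}(\bm c)\le(1+\delta)(E_s(\bm c)+E_s(\bm c'))$. Therefore
\[
W_s(\bm c)+W_s(\bm c')\le M_{s+1}E_{s+1}(\bm c)\le M_s\left(E_s(\bm c)+E_s(\bm c')\right).
\]
One of $\bm c$ and $\bm c'$ is then a certificate at stage $s$, a contradiction.
\medskip

\noindent\textbf{Case 3.} $c_j=o$ and $\bm c'\notin\R$. By (a) the step is rare, and by (b) we have $E^j_s(\bm c)\ge\tau X$. The values in \eqref{eq:rule2} and \eqref{eq:rule3} are at most $\tau$, and $E^j_s(\bm c)\ge XF_s(o,b^*)$. Hence $E^j_{s+1}(\bm c)\le E^j_s(\bm c)$. Together with \eqref{eq:split}, this gives $E_{s+1}(\bm c)\le(1+\delta)E_s(\bm c)$. Furthermore, by Lemma~\ref{lem:bound},
\[
|W_s(\bm c')|\le nk^4\lambda_s\cdot k\,x(v)\,X=nk^5\,\tau X\le nk^5E_s(\bm c).
\]
It follows that
\[
W_s(\bm c)=W_{s+1}(\bm c)-W_s(\bm c')\le\left((1+\delta)M_{s+1}+nk^5\right)E_s(\bm c)=M_sE_s(\bm c).
\]
So $\bm c$ is a certificate at stage $s$, which is again a contradiction.
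\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:separation}}]
The algorithm first computes $x$, $f$, the clusters and all the stages of Section~\ref{subsec:merge}. It then makes two passes.

\emph{Forward pass.} Start at stage $1$ with $\bm c=\bm a^0$. Suppose that $\bm c\in\R$ is live at stage $s\le D$, and use the notation of step $s$. If $c_j\ne v$, then $\bm c$ is live at stage $s+1$ and we keep it. If $c_j=v$, property ($P_s$) gives a live $b\ne v$ with $F_s(v,b)\ge\tau$. If $(b,\bm c_{-j})\in\R$, we continue with this profile at stage $s+1$. Otherwise $\bm c$ is a certificate at stage $s$ by Lemma~\ref{lem:fast}, and the pass stops. If stage $D+1$ is reached, then $W_{D+1}(\bm c)=0$ by \eqref{eq:Wbound}, so $\bm c$ is a certificate. In all cases the pass ends with a certificate at some stage.

\emph{Backward pass.} Given a certificate at stage $s+1$, test all profiles that are live at stage $s$ and differ from it in at most two coordinates. By Lemma~\ref{lem:back}, one of them is a certificate at stage $s$. Repeat until a certificate $\bm a$ at stage $1$ is found.

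At stage $1$ we have $W_1(\bm a)=x(\bm a)\gamma(\bm a)$, and $E^i_1(\bm a)$ is $x(\bm a)$ times the largest rate $y(a_i,b)$ over the blocked actions $b\in\A_i$. Divide the certificate inequality by $x(\bm a)>0$. Then \eqref{eq:compare} and \eqref{eq:Mrange} give $R^M_y(\bm a)\le0$.

\emph{Running time.} The stationary distributions solve linear systems of size at most $k$, so they have polynomial encoding length. The clusters need only be computed at the values of $f$, and every weight $F_s$ is one of these values. There are at most $nk$ stages, and $O(n^2k^2)$ profiles are tested at each. For each such profile $\bm c$, computing $E_s(\bm c)$ takes at most $nk$ membership tests. To compute $W_s(\bm c)$, let $\xi_i$ be $x$ conditioned on $K_s(c_i)$. Then
\[
W_s(\bm c)=x(B_s(\bm c))\sum_{i\in\N}\ \sum_{a\in K_s(c_i)}\ \sum_{b\in\A_i\setminus\{a\}}\xi_i(a)\,y(a,b)\left[u_i(b,\bm\xi_{-i})-u_i(a,\bm\xi_{-i})\right],
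\]
which (A1) evaluates exactly in polynomial time.
\end{proof}

\section{Applications and limits}\label{sec:applications}

\subsection{Succinct games and welfare guarantees}

Assumption (A1) holds for graphical, polymatrix and anonymous games, and for congestion games with listed actions \cite{pr08}. In these classes the utilities can be rescaled to $[0,1]$ using bounds read off from the input. Theorem~\ref{thm:main} thus gives the following.

\begin{corollary}\label{cor:classes}
Given a game in one of these classes, a Boolean circuit describing the shared feasible set, and one feasible profile, an exact constrained correlated equilibrium can be computed in polynomial time.
\end{corollary}

For collision, interference and capacity constraints, a feasible profile is often available at no cost, namely the one in which every player waits.

One motivation of \cite{boufous} is to use constraints to guarantee a level of social welfare. Computing a correlated equilibrium of maximum welfare is NP-hard in graphical, polymatrix and congestion games \cite{pr08}. With a fine, the value of any profile that one is able to find can be guaranteed in equilibrium.

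\begin{corollary}\label{cor:welfare}
Let $G$ satisfy (A1), with utilities in $[0,1]$. Let $V:\A\to\mathbb{Q}$ be computable in polynomial time and let $\bm a^0\in\A$. One can compute in polynomial time a distribution $\bm p$ such that $V(\bm a)\ge V(\bm a^0)$ for every $\bm a$ in its support, and $\bm p$ is an exact correlated equilibrium of the game in which all players receive $-5n^2k^7$ whenever $V(\bm a)<V(\bm a^0)$.
\end{corollary}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:welfare}}]
Apply Theorem~\ref{thm:main} to $\R=\{\bm a:V(\bm a)\ge V(\bm a^0)\}$.
\end{proof}

In particular, the guarantee of any approximation algorithm for welfare carries over to every realization of an equilibrium of the fined game.
\medskip

\noindent\textbf{Example.} Take the game of Chicken used in \cite{boufous}, with utilities divided by ten. The profiles $(P,P)$, $(P,A)$, $(A,P)$ and $(A,A)$ pay $(0.8,0.8)$, $(0.3,1)$, $(1,0.3)$ and $(0,0)$. Require a realized welfare of at least $1.3$, which forbids $(A,A)$. For a fine $\mu\ge0$, a distribution on $\R$ is $\mu$-enforced exactly when
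\[
\min\{\bm p(P,A),\bm p(A,P)\}\ge\frac{2}{3+10\mu}\,\bm p(P,P).
\]
The largest possible value of $\bm p(P,P)$ is $(3+10\mu)/(7+10\mu)$, which tends to $1$ as $\mu$ grows. The limit is not a constrained correlated equilibrium, since a switch to $A$ is then feasible and profitable. So the set of constrained correlated equilibria need not be closed, and some of its elements rest on arbitrarily unlikely violations. Bounding the fine excludes them and yields a polytope.

\subsection{The role of the assumptions}

To discuss constraints that are not shared, give each player her own set $\R_i\subseteq\A$. An equilibrium is then a distribution on $\bigcap_i\R_i$ from which no player $i$ has a profitable deviation leading to a distribution on $\R_i$.

\begin{proposition}\label{prop:limits}
Each of the following problems is NP-hard, for games that satisfy (A1) and feasible sets given by Boolean formulas.
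\begin{itemize}
\item[(i)] Deciding whether a constrained correlated equilibrium exists, when $\R$ is shared but no feasible profile is given and $\R$ may be empty.
\item[(ii)] Deciding whether an equilibrium exists for player-specific sets $\R_i$, even when a profile in $\bigcap_i\R_i$ is given.
\item[(iii)] Deciding whether some product distribution is a constrained correlated equilibrium, even when $\R$ is shared and a feasible profile is given.
\end{itemize}
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:limits}}]
Let $\varphi$ be a Boolean formula. For each of its variables, introduce a player with two actions and zero utility. In all three constructions, every utility depends on the actions of at most two players, so (A1) holds.

(i) Let $\R$ be the set of satisfying assignments. An equilibrium exists if and only if $\R\ne\emptyset$.

(ii) Add a player with action $a_0\in\{0,1\}$ and utility $a_0$. One of the variable players is subject to the constraint ``$a_0=0$ or $\varphi$ is satisfied'', and all other players are unconstrained. Every profile with $a_0=0$ is feasible. In an equilibrium the added player chooses $1$ with probability one, so $\varphi$ is satisfiable. Conversely, a satisfying assignment together with $a_0=1$ is an equilibrium.

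(iii) Add the two players of the rock--paper--scissors example. Give each an extra action $*$, and let both receive $0$ whenever it is used. A profile is feasible if these two players choose distinct elements of $\mathbb Z_3$, or if both choose $*$ and $\varphi$ is satisfied. Feasible profiles of the first kind are known. Under a feasible product distribution, either both players choose $*$ surely or neither ever does. In the first case $\varphi$ is satisfiable. In the second, the argument of the example gives a profitable feasible deviation. Conversely, $(*,*)$ together with a satisfying assignment is an equilibrium.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Shared hard constraints do not destroy the tractability of correlated equilibrium. For games with listed actions and efficiently computable expected utilities, membership tests and one feasible profile suffice to compute an exact constrained correlated equilibrium in deterministic polynomial time. The equilibrium is enforced by a fine that is polynomial in the numbers of players and actions. This contrasts with player-specific constraints on expected costs, for which the problem is PPAD-complete \cite{bccf}.

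Two questions remain open. The first is the smallest fine compatible with efficient computation. A fine of zero suffices for existence, whereas our algorithm uses $5n^2k^7$, a bound we have not tried to optimize. The second concerns players with exponentially many actions. Linear deviations can be handled in that setting when there are no coupled constraints \cite{fp24,dffps}, but our merging procedure needs a Markov chain with polynomially many states.

\end{document}
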